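# Sharp sampling limits for jump-sparse recovery by the Potts ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iPotts-ADMM of Storath, Weinmann and Demaret converges for every measurement matrix when its coupling parameter grows by a fixed factor $\tau>1$. We determine how many noiseless measurements of a signal of length $n$ it needs for the limit to be accurate. With the initial coupling proportional to the jump penalty, and for any matrix of norm at most one with $m=o(n/\log n)$ rows, some unit signals with at most two jumps are reconstructed as nearly zero. The order $n/\log n$ is optimal. For the $\ell^2$ data term and random matrices with orthonormal rows, we then find a sharp threshold at the sampling rate $m/n=(\sqrt\tau-1)^2/(\tau-\sqrt\tau+1)$. At or above it, the limit has Potts energy within a polylogarithmic factor of that of the true signal, for unit signals with between one and $n^{1/2-\varepsilon}$ jumps and polynomially small jump penalties. At any fixed rate below it, a suitable penalty makes the method miss the minimal energy by a factor $n^{1-\varepsilon}$ on signals with a single jump.

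**Index Terms.** Inverse Potts functional, jump-sparsity, ADMM, increasing penalty, incomplete data, lower bounds, phase transition.

## I. Introduction

We consider the reconstruction of a piecewise constant signal $x\in\mathbb R^n$ from data $b=Ax$, where $A$ is a real $m\times n$ matrix and $m<n$. Let $J(u)=|\{j:u_j\ne u_{j+1}\}|$ count the jumps of $u$. Storath, Weinmann and Demaret [1] approach this task through the inverse Potts functional
$$P_\gamma(u)=\gamma J(u)+\|Au-b\|_p^p,\qquad \gamma>0,\quad 1\le p<\infty. \tag{1}$$
They show that minimizing (1) is NP-hard, propose an alternating direction method of multipliers (ADMM), and prove that it converges. Their experiments show accurate reconstructions, but their theorem does not address the quality of the limit.

NP-hardness does not prevent a much stronger theorem for good matrices and simple signals. For example, five generic measurements determine every signal with two jumps. We ask how far the convergence theorem can be strengthened to a recovery theorem. We find that the growth of the coupling parameter, on which the convergence proof rests, forces the number of measurements to be almost proportional to $n$.

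### A. The iPotts-ADMM and its coupling parameter

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. In terms of the scaled multiplier $w^k$, the iteration of [1] is
$$
\begin{aligned}
u^{k+1}&\in\arg\min_u\ \gamma J(u)+\tfrac{\mu_k}{2}\|u-(v^k-w^k)\|^2,\\
v^{k+1}&=\arg\min_v\ \|Av-b\|_p^p+\tfrac{\mu_k}{2}\|v-(u^{k+1}+w^k)\|^2,\\
w^{k+1}&=(w^k+u^{k+1}-v^{k+1})/\tau,
\end{aligned} \tag{2}
$$
with $v^0=A^Tb$, $w^0=0$ and $\mu_k=\kappa\gamma\tau^k$. The values used in [1] are $\kappa=10^{-6}$ and $\tau=1.05$. We allow any $\kappa\in(0,1]$, any fixed $\tau>1$, and any choice among the minimizers in the first line. By [1, Theorem 6], $u^k$ and $v^k$ converge to a common limit, which we call $u^*$.

### B. Two sampling limits

The first limit concerns recovery to a fixed relative accuracy. For fixed $\tau$ and $\kappa$, the method needs at least a constant times $n/\log n$ measurements to recover all signals with two jumps. This holds for every matrix with $\|A\|\le1$, every $p$ and every $\gamma$. For $p=2$ and unit signals with a bounded number of jumps, random matrices attain this order.

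The second limit concerns the energy (1). For $p=2$ and random matrices with orthonormal rows, the behavior changes at the sampling rate
$$\delta_\tau=\frac{(\sqrt\tau-1)^2}{\tau-\sqrt\tau+1}. \tag{3}$$
On normalized signals with one jump, and for polynomially small $\gamma$, the approximation ratio is polylogarithmic if $m/n\ge\delta_\tau$. It can be $n^{1-\varepsilon}$ at any fixed smaller rate. This is nearly the ratio $n$ guaranteed by an arbitrary solution of $Au=b$.

### C. Increasing penalties and recovery guarantees

Convergence by means of an increasing penalty was carried over to Potts problems for images in [2], and it also underlies the plug-and-play ADMM of [3]. For large or slowly increasing penalties, nonconvex ADMM is known to approach stationary points under suitable assumptions [4]–[6]. These results do not bound the reconstruction error.

Lin, Chen and Ma [7] showed for a convex problem that ADMM can miss the minimizer when $\sum_k1/\mu_k<\infty$. For matrix completion, they also chose the growth factor as a function of the sampling density, fitted by regression. Formula (3) is an exact relation of this kind for the Potts problem. We know of no published lower bound on the number of measurements required by (2), and of no published recovery guarantee for it.

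The closest positive result is due to Xu and Fan [8]. They combine Potts steps with gradient steps and a geometrically decreasing threshold, and recover signals with $s$ jumps from $O(s\log(1+n/s))$ Gaussian measurements. Total variation minimization succeeds with $O(\sqrt{sn}\log n)$ measurements [9]. Our lower bound separates (2) from both methods.

Our upper bounds borrow from [8] and [10] the idea of comparing the error with the current threshold by induction. The new difficulty is that the multiplier remembers all earlier iterates, so every jump created along the way has to be counted. The $2\times2$ recursion that we obtain is a damped form of the one known for Douglas–Rachford splitting on two subspaces [11], [12].

### D. Outline of the paper

Section II states the lower bound for arbitrary matrices. Section III states the matching upper bound and the threshold theorem. The proofs are collected in Section IV.

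## II. A lower bound for arbitrary measurement matrices

Our first result limits how far the iterates can move from the origin.

**Theorem 1.** *Let $A$ and $b$ be arbitrary and let $R>0$. Suppose that $\|A^Tb\|\le R$ and that $v\mapsto\|Av-b\|_p^p$ has a minimizer of norm at most $R$. Let $K$ be the least nonnegative integer with*
$$\tau^K\ge\frac{2n}{\kappa R^2(1-\tau^{-1/2})^2}.$$
*Then all $v^k$, and hence $u^*$, have norm at most $R\big(4+\tau\sqrt{K/(\tau^2-1)}\big)$.*

Thus the method can enlarge the minimum norm solution only by about the square root of a logarithm. With few measurements, this is too little.

**Theorem 2.** *There is a constant $C=C(\tau)$ with the following property. For every $A\in\mathbb R^{m\times n}$ with $\|A\|\le1$, more than half of the $n$ standard unit vectors $x$ satisfy*
$$\|u^*\|^2\le C\,\frac mn\log\frac{2n}{\kappa}$$
*for $b=Ax$ and all $p$, $\gamma$ and $\kappa$. In particular, $\|u^*-x\|\le\frac12$ can hold for all unit signals with at most two jumps only if $m\ge n/(4C\log(2n/\kappa))$.*

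The condition $\|A\|\le1$ covers reduced Fourier matrices, written in real form, and subsampled convolutions with nonnegative kernels of mass one. The penalty $\gamma$ may be tuned to the signal. The proof uses only two properties of the Potts step, both shared by hard thresholding. The bounds therefore also hold for the iterates $v^k$ of the direct ADMM for sparse recovery in [1, Section V-B].

## III. Matching upper bounds and the critical sampling rate

In this section, $p=2$ and $\delta=m/n$. For an interval $I\subseteq\{1,\dots,n\}$, let $\phi_I=|I|^{-1/2}\mathbf 1_I$. We call $A$ *admissible* if its rows are orthonormal and
$$|\langle(A^TA-\delta\,\mathrm{id})\phi_I,\phi_{I'}\rangle|\le\eta:=\frac{\log n}{\sqrt n}\quad\text{for all intervals }I,I'. \tag{4}$$
A uniformly random matrix with orthonormal rows is admissible with probability tending to one; see the Appendix. The statements below are deterministic.

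The quality of the limit is governed by the polynomial
$$\chi(\lambda)=\lambda^2-(1-\delta)(1+1/\tau)\lambda+(1-\delta)/\tau.$$
Let $\rho$ be the maximum of $\tau^{-1/2}$ and the moduli of its roots, and define $\vartheta$ by $\rho=\tau^{-\vartheta/2}$.

The product of the roots is less than $1/\tau$, and real roots are positive. Hence $\rho>\tau^{-1/2}$ if and only if $\chi(\tau^{-1/2})<0$, which is equivalent to $\delta<\delta_\tau$. In that case $\rho$ is the larger root, and $\chi(1)=\delta$ gives $\rho\le1-\delta$. Consequently,
$$\vartheta=1\ \text{ if }\delta\ge\delta_\tau,\qquad \frac{2\delta}{\log\tau}\le\vartheta<1\ \text{ if }\delta<\delta_\tau. \tag{5}$$
Moreover, $\vartheta$ is continuous in $\delta$ and tends to zero with $\delta$.

**Theorem 3.** *Fix $\tau>1$, $\varepsilon\in(0,1)$ and $M>0$. There is a constant $C$ such that the following holds for all large $n$. Let $A$ be admissible with $\delta\ge1/\log n$. Let $b=Ax$, where $\|x\|\le1$ and $J(x)\le s$ with $s\ge1$. Suppose that*
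$$n^{-M}\le\gamma\le1,\qquad s^2\gamma^{\vartheta-1}\le n^{1-\varepsilon}. \tag{6}$$
*Then, for every $\kappa\in(0,1]$,*
$$P_\gamma(u^*)+\|u^*-x\|^2\le s\gamma^\vartheta(\log n)^C.$$
*If $\vartheta\le\frac12$, then also $\|u^*-x\|^2\le Cs\gamma^\vartheta$.*

The last assertion shows that the order $n/\log n$ in Theorem 2 cannot be improved.

**Theorem 4.** *Fix $\tau>1$ and $L\ge1$. Let $A$ be admissible with $m=\lceil Ln/\log n\rceil$ rows, and let $\gamma=n^{-1/2}$. For large $n$, every $x$ with $\|x\|\le1$ and $J(x)\le s$, where $1\le s\le n^{1/8}$, is recovered from $b=Ax$ with*
$$\|u^*-x\|^2\le C(\tau)\,s\,e^{-L/\log\tau}.$$

The exponent $\vartheta$ in Theorem 3 is exact, and this gives the threshold.

**Theorem 5.** *Fix $\tau>1$. Let $A$ be admissible, let $b=Ax$, and let $\kappa\in(0,1]$ depend on $n$ in any way.*

*(i) Let $m/n\ge\delta_\tau$, and fix $\varepsilon\in(0,\frac12)$ and $M>0$. If $n$ is large, $\|x\|\le1$, $1\le J(x)\le n^{1/2-\varepsilon}$ and $n^{-M}\le\gamma\le1$, then*
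$$P_\gamma(u^*)\le(\log n)^{C}P_\gamma(x),\qquad C=C(\tau,\varepsilon,M).$$

*(ii) Let $m/n$ converge to a number in $(0,\delta_\tau)$. Fix $\alpha\in(0,1)$ and put $\gamma=n^{-\alpha/(1-\vartheta)}$. Then, uniformly over all $x$ with one jump, mean zero and norm one,*
$$P_\gamma(u^*)=n^{\alpha+o(1)}P_\gamma(x),$$
*and $x$ minimizes $P_\gamma$ for large $n$.*

The condition $m/n\ge\delta_\tau$ can be read as a rule for choosing the growth factor:
$$\tau^{1/4}-\tau^{-1/4}\le\sqrt{\frac{m}{n-m}}.$$
For $\tau=1.05$, $2$ and $4$, the critical rates are about $0.0006$, $0.108$ and $1/3$. With the value used in [1], the obstruction thus appears only under strong undersampling. There is no conflict with the experiments of [1], where $m$ is about $n/2$.

## IV. Proofs

We use the abbreviations
$$\nu_k=\mu_k/2,\qquad t_k^2=\gamma/\nu_k=2/(\kappa\tau^k),\qquad z^k=v^k-w^k,\qquad r^k=z^k-u^{k+1}.$$
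Then $u^{k+1}$ minimizes $t_k^2J(u)+\|u-z^k\|^2$. Let $V(W)$ be the space of signals whose jumps lie in the set $W$. On each of its plateaus, $u^{k+1}$ equals the mean of $z^k$. Hence $r^k\perp V(S)$, where $S$ is the jump set of $u^{k+1}$. Together with a comparison with the competitor $z^k$, this gives
$$\langle r^k,u^{k+1}\rangle=0,\qquad\|r^k\|\le t_k\sqrt n. \tag{7}$$

The second line of (2) applies the proximal map of a convex function to $u^{k+1}+w^k=v^k-r^k$. This map is nonexpansive and fixes every minimizer $x^\circ$ of the data term. Therefore
$$\|v^{k+1}-x^\circ\|\le\|v^k-x^\circ\|+\|r^k\|. \tag{8}$$
Throughout, $\Pi$ denotes the orthogonal projection onto the row space of $A$.

### A. The lower bound for arbitrary matrices

*Proof of Theorem 1.* Let $x^\circ$ minimize the data term, with $\|x^\circ\|\le R$. Put $E_k=\|v^k\|^2+\|w^k\|^2$, so that $E_0\le R^2$. By (7), we have $\langle u^{k+1},w^k\rangle=\langle u^{k+1},v^k\rangle-\|u^{k+1}\|^2$. The third line of (2) then yields
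$$\|v^{k+1}+\tau w^{k+1}\|^2=\|u^{k+1}+w^k\|^2=E_k-\|u^{k+1}-v^k\|^2\le E_k.$$
By the second line of (2), $\mu_k\tau w^{k+1}$ is a subgradient of the data term at $v^{k+1}$. Hence $\langle w^{k+1},v^{k+1}-x^\circ\rangle\ge0$, and so $\langle w^{k+1},v^{k+1}\rangle\ge-R\|w^{k+1}\|$. Expanding the square above, we obtain
$$E_{k+1}\le E_k-(\tau^2-1)\|w^{k+1}\|^2+2\tau R\|w^{k+1}\|\le E_k+\frac{\tau^2R^2}{\tau^2-1}.$$
Thus $\|v^k\|\le R\big(1+\tau\sqrt{K/(\tau^2-1)}\big)$ for $k\le K$.

By (7) and the choice of $K$,
$$\sum_{k\ge K}\|r^k\|\le \frac{t_K\sqrt n}{1-\tau^{-1/2}}\le R.$$
Now (8) gives $\|v^k\|\le\|v^K\|+3R$ for all $k\ge K$. ∎

*Proof of Theorem 2.* The diagonal entries of $\Pi$ are nonnegative and sum to at most $m$. So more than half of the standard unit vectors satisfy $\|\Pi x\|^2\le2m/n$. For these, $\Pi x$ minimizes the data term, and $\|A^Tb\|=\|A^TA\Pi x\|\le\|\Pi x\|$. We apply Theorem 1 with $R^2=2m/n$. Since $R^2\ge2/n$, we have $K\le C(\tau)\log(2n/\kappa)$. ∎

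### B. Jump sets of the classical Potts problem

For a jump $j$ of a signal, let $\ell(j)$ be the length of the shorter of its two adjacent plateaus. The first lemma shows that a small perturbation can create a jump only near an existing one, on the scale $\ell(j)$. Local comparisons of this type are familiar from the statistical theory of Potts estimators; see [13]. We need no assumption on jump heights or spacings. We set $\operatorname{dist}(j,\emptyset)=\infty$.

**Lemma 6.** *Let $z=\hat z+\zeta$, where $\hat z\in V(W)$ and $|\langle\zeta,\phi_I\rangle|\le\sigma t$ for all intervals $I$, with $t>0$ and $\sigma<1/32$. Let $u$ minimize $t^2J(u)+\|u-z\|^2$, and let $S$ be its jump set. Then*
$$\operatorname{dist}(j,W)\le(32\sigma)^{2/3}\ell(j)\quad(j\in S),\qquad \|u-\hat z\|\le2t\sqrt{|W\cup S|+1}.$$

*Proof.* Let $j\in S\setminus W$ and $\ell=\ell(j)$. Let the plateaus to the left and right of $j$ have lengths $l_-,l_+$ and values $c_-,c_+$. After a change of sign, $\Delta=c_+-c_->0$. Merging the two plateaus removes a jump and increases the squared error by $\Delta^2l_-l_+/(l_-+l_+)$. Hence $\ell\Delta^2\ge t^2$.

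Put $d=\min(\ell,\operatorname{dist}(j,W))$. Let $f_-$ and $f_+$ be the means of $z$ on $\{j-d+1,\dots,j\}$ and $\{j+1,\dots,j+d\}$. Since $\hat z$ is constant on the union of these intervals,
$$|f_+-f_-|\le2\sigma t/\sqrt d.$$

Move the jump to $j+d$, and then replace the value on the enlarged left plateau by the mean of $z$ there. The number of jumps does not increase. With $\bar c=(c_-+c_+)/2$, the first operation changes the squared error by $2d\Delta(f_+-\bar c)$. The second lowers it by $d^2(f_+-c_-)^2/(l_-+d)$. Minimality, and the same argument for $j-d$, give
$$2\Delta(f_+-\bar c)\ge\frac{d(f_+-c_-)^2}{l_-+d},\qquad 2\Delta(\bar c-f_-)\ge\frac{d(f_--c_+)^2}{l_++d}.$$
In particular $f_-\le\bar c\le f_+$, so both squares are at least $\Delta^2/4$. One of the denominators is at most $2\ell$. Adding the two inequalities, we get
$$\frac{2\sigma t}{\sqrt d}\ge f_+-f_-\ge\frac{d\Delta}{16\ell}\ge\frac{dt}{16\ell^{3/2}}.$$
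Thus $d\le(32\sigma)^{2/3}\ell<\ell$, which proves the first claim.

For the second claim, put $q=|W\cup S|+1$. The signal $u-\hat z$ is a linear combination of $q$ orthonormal vectors $\phi_I$. Comparing $u$ with $\hat z$ gives
$$\|u-\hat z\|^2\le t^2|W|+2\langle\zeta,u-\hat z\rangle\le t^2q+2\sigma t\sqrt q\,\|u-\hat z\|,$$
and the claim follows. ∎

A single Potts step may still enlarge the set of jump positions by a constant factor. The next lemma shows that repeated steps produce only polynomial growth.

**Lemma 7.** *Let $H,D$ be positive integers, and let $Q\ge4$ satisfy $(Q/(4H))^D\ge4Hn$. Let $W_0\subseteq\{1,\dots,n-1\}$ with $|W_0|\le s$. For at most $H$ steps $k=1,2,\dots$, let $W_k=W_{k-1}\cup S_k$, where $S_k$ is the jump set of a signal and*
$$\operatorname{dist}(j,W_{k-1})\le\ell(j)/Q\qquad(j\in S_k).$$
*Then $|W_k|\le s(k+1)^D$.*

*Proof.* Put $a_i=(Q/(4H))^i/(4H)$ for $0\le i\le D$. Let $\mathcal N_i(k)$ be the least number of closed real intervals of radius $ka_i$ that cover $W_k$. Then $\mathcal N_i(0)\le s$ and $\mathcal N_0(k)=|W_k|$.

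Enlarging the intervals of an optimal cover of $W_{k-1}$ from radius $(k-1)a_i$ to $ka_i$ covers all points of $S_k$ within distance $a_i$ of $W_{k-1}$. Call the remaining points of $S_k$ *far*. For $i=D$ there are none, because $a_D\ge n$. Hence $\mathcal N_D(k)\le s$.

Let $i<D$, and assign to each far point $j$ a nearest point $\pi(j)\in W_{k-1}$. Distinct far points satisfy $|j-j'|\ge\max(\ell(j),\ell(j'))>Qa_i$. Therefore
$$|\pi(j)-\pi(j')|\ge(1-2/Q)|j-j'|>Qa_i/2=2Ha_{i+1}.$$
No interval of radius $(k-1)a_{i+1}$ contains both $\pi(j)$ and $\pi(j')$. So there are at most $\mathcal N_{i+1}(k-1)$ far points, and
$$\mathcal N_i(k)\le\mathcal N_i(k-1)+\mathcal N_{i+1}(k-1).$$
Induction on $k$ gives $\mathcal N_i(k)\le s(k+1)^{D-i}$. ∎

### C. Reduction to a planar recursion

From now on, $p=2$, $b=Ax$ and $A$ is admissible, so that $\Pi=A^TA$. In this subsection, constants depend only on $\tau$. Set $u^0=0$ and $h^0=0$, and define
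$$e^k=u^k-x,\qquad y^k=\frac{h^k}{\tau+\nu_k},\qquad h^{k+1}=e^{k+1}+y^k,\qquad X_k=\|e^k\|+\|h^k\|.$$
We claim that
$$w^k=\Pi y^k,\qquad v^k-x=(\mathrm{id}-\Pi)e^k+\nu_k\Pi y^k. \tag{9}$$
This is true for $k=0$. If it holds for $k$, the normal equation of the second step is
$$(\Pi+\nu_k\,\mathrm{id})(v^{k+1}-x)=\nu_k(e^{k+1}+\Pi y^k).$$
Hence $v^{k+1}-x=(\mathrm{id}-\Pi)e^{k+1}+\frac{\nu_k}{1+\nu_k}\Pi h^{k+1}$ and $\tau w^{k+1}=\Pi h^{k+1}/(1+\nu_k)$. Since $\tau(1+\nu_k)=\tau+\nu_{k+1}$, this is (9) for $k+1$.

It follows that $\|v^k-x\|\le X_k$ and
$$z^k=u^k-\Pi g^k,\qquad\text{where } g^k=e^k+(1-\nu_k)y^k,\quad\|g^k\|\le X_k.$$
We compare $z^k$ with the vector obtained on replacing $\Pi$ by the scalar $\delta$. Put
$$\hat z^k=u^k-\delta g^k,\qquad\zeta^k=z^k-\hat z^k,\qquad d^k=u^{k+1}-\hat z^k=\zeta^k-r^k.$$
Then we have the exact recursion
$$
\begin{pmatrix}e^{k+1}\\h^{k+1}\end{pmatrix}=N(\nu_k)\begin{pmatrix}e^k\\h^k\end{pmatrix}+\begin{pmatrix}d^k\\d^k\end{pmatrix},\qquad
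N(\nu)=\begin{pmatrix}1-\delta&\frac{\delta(\nu-1)}{\tau+\nu}\\[3pt]1-\delta&\frac{1-\delta+\delta\nu}{\tau+\nu}\end{pmatrix}. \tag{10}
$$
Let $W_k$ be the union of the jump sets of $x,u^1,\dots,u^k$. The vectors $e^k,h^k,g^k,\hat z^k$ lie in $V(W_k)$. Expanding $g^k$ in normalized indicators and using (4), we find
$$|\langle\zeta^k,\phi_I\rangle|\le\eta\sqrt{|W_k|+1}\,X_k\quad\text{for all intervals }I. \tag{11}$$

The linear part of (10) contracts at rate $\rho$ until the first index $k_1$ with $\nu_{k_1}>1$, and remains bounded afterwards.

**Lemma 8.** *For $0\le j\le k$, uniformly in $\delta$,*
$$\|N(\nu_{k-1})\cdots N(\nu_j)\|\le C\rho^{\min(k,k_1)-\min(j,k_1)}.$$

*Proof.* The characteristic polynomial of $N(0)$ is $\chi$. Order its roots so that $|\lambda_2|\le|\lambda_1|\le\rho$. The ratio $|\lambda_2|/\rho$ is continuous in $\delta\in[0,1]$. It is at most $\sqrt{1-\delta}$, and it equals $1/\tau$ at $\delta=0$. So it is bounded away from one, and the Schur form of $N(0)$ gives $\|N(0)^i\|\le C\rho^i$.

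The norm $\sup_{i\ge0}\rho^{-i}\|N(0)^i\,\cdot\,\|$ is therefore uniformly equivalent to the Euclidean norm. Since $\|N(\nu)-N(0)\|\le C\nu$ and $\rho\ge\tau^{-1/2}$, the corresponding operator norm of $N(\nu)$ is at most $\rho(1+C\nu)$. As $\sum_{k<k_1}\nu_k\le C$, this controls the factors with index below $k_1$.

For $\nu>1$, the entries of $N(\nu)$ are nonnegative and its row sums are at most $1+1/\nu$. As $\sum_{k\ge k_1}1/\nu_k\le C$, the product of the remaining factors is bounded. ∎

Once $\nu_k$ is large, the iterates hardly move.

**Lemma 9.** *Suppose that $K\ge1$ and $\nu_{K-1}\ge1$. Put $B=X_{K-1}+X_K+\sqrt{\gamma J(u^K)}$. Then*
$$\|u^*-u^K\|\le CB\nu_K^{-1/2},\qquad\gamma J(u^*)\le CB^2.$$

*Proof.* For $k\ge K$, let $F_k=\max_{K-1\le j\le k}\|v^j-x\|$ and $G_k=\sqrt{\gamma J(u^k)}$. By (2), $u^k-z^k=(\tau+1)w^k-w^{k-1}$. By (9), $\nu_jw^j=\Pi(v^j-x)$. Hence $\|u^k-z^k\|\le CF_k/\nu_k$. Comparing $u^{k+1}$ with $u^k$ in the Potts step gives
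$$G_{k+1}^2+\nu_k\|r^k\|^2\le G_k^2+CF_k^2/\nu_k.$$
Thus $G_{k+1}\le G_k+CF_k\nu_k^{-1/2}$ and $\|r^k\|\le C(F_k+G_k)\nu_k^{-1/2}$. With (8) for $x^\circ=x$, we obtain
$$F_{k+1}+G_{k+1}\le(1+C\nu_k^{-1/2})(F_k+G_k).$$
So $F_k+G_k\le CB$ for all $k\ge K$, and $\|u^{k+1}-u^k\|\le\|r^k\|+\|z^k-u^k\|\le CB\nu_k^{-1/2}$. Summation proves the first claim. The second follows from the lower semicontinuity of $J$. ∎

### D. Upper bounds

We work under the assumptions of Theorem 3. Constants may now also depend on $\varepsilon$ and $M$, unless stated otherwise.

Let $T=T(\tau)\ge\sqrt\tau$ be the constant fixed in the next proof. Let $k_0$ be the first index with $t_{k_0}\le T$, and let $K$ be the first index with $\nu_K\ge\exp(\sqrt{\log n})$. Since $t_0\ge1$, we have $1\le t_{k_0}\le T$, that is, $\gamma/T^2\le\nu_{k_0}\le\gamma$. Hence $k_0<k_1<K$ for large $n$, and $H:=K-k_0=O(\log n)$. We put
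$$\beta_k=\rho^{\min(k,k_1)-k_0},\qquad Q=n^{\varepsilon/4},\qquad D=\lceil8/\varepsilon\rceil,\qquad\Lambda=\sum_{i=0}^H(i+2)^{D/2}\tau^{-(1-\vartheta)i/2}.$$
For $k\ge k_1$, the number $\beta_k$ is within constant factors of $\gamma^{\vartheta/2}$. We always have $\Lambda\le(\log n)^C$, and $\Lambda\le C$ if $\vartheta\le\frac12$. For large $n$, the parameters $H,D,Q$ satisfy the condition of Lemma 7.

**Proposition 10.** *For large $n$, the following statements hold.*

*(a) The signal $u^k$ is constant for $k\le k_0$.*

*(b) For $k_0\le k\le K$, we have $|W_k|\le s(k-k_0+1)^D$ and $X_k\le C\sqrt s\,\Lambda\beta_k$.*

*(c) For $k_0\le k<K$, we have $|\langle\zeta^k,\phi_I\rangle|\le n^{-2\varepsilon/5}t_k$ for all intervals $I$, and every jump $j$ of $u^{k+1}$ satisfies $\operatorname{dist}(j,W_k)\le\ell(j)/Q$.*

*Proof.* We begin with (a). Suppose that $k\le k_1$ and that $u^0,\dots,u^k$ are constant. Let $\phi$ be the normalized constant vector. For $j\le k$, the components of $e^j$ and $h^j$ orthogonal to $\phi$ have norms at most $1$ and $\tau/(\tau-1)$. Their components along $\phi$ satisfy (10) with forcing $\langle d^j,\phi\rangle=\langle\zeta^j,\phi\rangle$, because $r^j\perp\phi$. Lemma 8 and (11) give
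$$\max_{j\le k}X_j\le C(\tau)+\frac{C(\tau)\,\eta\sqrt{s+1}}{1-\rho}\max_{j\le k}X_j.$$
Here $s\le\sqrt n$ by (6), and $1-\rho\ge\min(\delta,1-\tau^{-1/2})$. So the fraction tends to zero. For large $n$ we get $X_k\le C_0$ and $\|z^k\|\le1+2C_0$, where $C_0$ depends only on $\tau$.

Fix $T=1+2C_0+\sqrt\tau$. If $k<k_0$, then $t_k>\|z^k\|$. Comparison with the zero signal shows that $u^{k+1}$ has no jump. Induction proves (a), together with $X_{k_0}\le C_0$. In particular, (b) holds at $k_0$.

Now suppose that $k<K$ and that (b) holds up to $k$. For $k_0\le i\le k$, the ratio $\beta_i/t_i$ is at most $\beta_K/t_K\le C\gamma^{(\vartheta-1)/2}\sqrt{\nu_K}$, because $\rho\sqrt\tau\ge1$. Since $\nu_K=n^{o(1)}$, relations (11) and (6) give
$$|\langle\zeta^i,\phi_I\rangle|/t_i\le n^{-1/2+o(1)}s\gamma^{(\vartheta-1)/2}\le n^{-\varepsilon/2+o(1)}\le n^{-2\varepsilon/5}.$$
As $(32n^{-2\varepsilon/5})^{2/3}\le1/Q$, Lemma 6 proves (c) up to $k$. Lemma 7, started at $k_0$, then gives the bound for $|W_{k+1}|$.

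The second part of Lemma 6 yields $\|d^i\|\le4t_i\sqrt s\,(i-k_0+2)^{D/2}$ for $k_0\le i\le k$. Moreover,
$$t_i/\beta_{i+1}\le T\sqrt\tau\,\tau^{-(1-\vartheta)(i-k_0)/2}.$$
By (10) and Lemma 8,
$$X_{k+1}\le C(\tau)\beta_{k+1}\Big(X_{k_0}+\sum_{i=k_0}^k\frac{\|d^i\|}{\beta_{i+1}}\Big)\le C\sqrt s\,\Lambda\beta_{k+1}.$$
The last constant does not depend on the constant in the induction hypothesis, so the induction closes. ∎

*Proof of Theorem 3.* By Proposition 10(b) and $\gamma\le\gamma^\vartheta$, the quantity $B$ in Lemma 9 is at most $\sqrt s\,\gamma^{\vartheta/2}(\log n)^C$. Hence
$$\|u^*-u^K\|\le\sqrt s\,\gamma^{\vartheta/2}(\log n)^C\nu_K^{-1/2},\qquad\gamma J(u^*)\le s\gamma^\vartheta(\log n)^C. \tag{12}$$
Since $\nu_K$ grows faster than any power of $\log n$,
$$\|u^*-x\|\le X_K+\|u^*-u^K\|\le C\sqrt s\,\Lambda\gamma^{\vartheta/2}.$$
Both assertions follow from the bounds on $\Lambda$ and from $\|Au^*-b\|\le\|u^*-x\|$. ∎

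*Proof of Theorem 4.* Condition (6) holds with $M=\frac12$ and $\varepsilon=\frac14$. For large $n$ we have $\delta<\delta_\tau$ and $\vartheta\le\frac12$. By (5), $\gamma^\vartheta\le\exp(-\delta\log n/\log\tau)\le e^{-L/\log\tau}$. Now apply the last assertion of Theorem 3. ∎

### E. The critical sampling rate

*Proof of Theorem 5.* Part (i) is Theorem 3 with $\vartheta=1$, $s=J(x)$ and $2\varepsilon$ in place of $\varepsilon$.

In part (ii), condition (6) holds with $s=1$, $\varepsilon=1-\alpha$ and a fixed $M$. Since $P_\gamma(x)=\gamma$ and $\gamma^\vartheta=n^\alpha\gamma$, Theorem 3 gives the upper bound. Every nonconstant signal has energy at least $\gamma$. By (4), a constant $u$ has energy at least $(\delta-2\eta)\|u-x\|^2\ge\delta-2\eta>\gamma$ for large $n$. So $x$ is a minimizer.

For the lower bound we follow the components
$$\xi_k=-\langle e^k,x\rangle,\qquad\omega_k=-\langle h^k,x\rangle,\qquad\psi_k=-\langle d^k,x\rangle.$$
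They satisfy the scalar version of (10), with $\xi_0=1$ and $\omega_0=0$. We show that the Potts steps cannot make $\xi_k$ decay faster than the root $\rho$ allows. Constants may now depend on the limit of $m/n$.

*Step 1: If $k<K$ and $u^{k+1}$ has a jump, then $|\psi_k|\le n^{-\varepsilon/10}t_k$.*

In this case $k\ge k_0$. Let $j_0$ be the jump of $x$. Put $\ell_0=\min(j_0,n-j_0)$ and $\Gamma_i=\max_{j\in W_i}|j-j_0|$. A jump $j$ of any signal has $\ell(j)\le\min(j,n-j)\le\ell_0+|j-j_0|$. Hence Proposition 10(c) gives
$$\ell_0+\Gamma_{i+1}\le\frac{\ell_0+\Gamma_i}{1-1/Q}\qquad(k_0\le i<K).$$
Since $\Gamma_{k_0}=0$, it follows that $\Gamma_K\le C\ell_0\log n/Q$.

Let $j$ be a jump of $u^{k+1}$, and let $\tilde x$ be obtained from $x$ by moving its jump to $j$. The squared jump height of $x$ is $n/(j_0(n-j_0))\le2/\ell_0$. Therefore $\|x-\tilde x\|^2\le C\log n/Q$. We have $r^k\perp\tilde x$, and adding a multiple of $x-\tilde x$ to $u^{k+1}$ creates at most one new jump. Minimality thus implies
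$$|\langle r^k,x\rangle|=|\langle r^k,x-\tilde x\rangle|\le t_k\|x-\tilde x\|\le n^{-\varepsilon/8+o(1)}t_k.$$
Also $|\langle\zeta^k,x\rangle|\le\sqrt2\,n^{-2\varepsilon/5}t_k$ by Proposition 10(c). The claim follows from $d^k=\zeta^k-r^k$.

*Step 2: We have $\xi_K\ge c(\gamma/\nu_K)^{\vartheta/2}$ for a constant $c>0$.*

Since $\chi(\rho)=0$,
$$\theta:=1-\frac{\rho}{1-\delta}=\frac{1-\rho}{\tau\rho}\in(0,1).$$
Put $\Phi_k=\xi_k-\theta\omega_k$. If $\omega_k\ge0$, then (10) gives
$$\Phi_{k+1}=\rho\xi_k-\frac{1-\rho-(1-\theta)\delta\nu_k}{\tau+\nu_k}\,\omega_k+(1-\theta)\psi_k\ \ge\ \rho\Phi_k+(1-\theta)\psi_k. \tag{13}$$

We prove by induction that $\xi_k\le1$ and $\omega_k\ge0$ for $k\le K$. Suppose that this holds up to some $k<K$. Then
$$\xi_{k+1}-\psi_k=(1-\delta)\xi_k+\frac{\delta(\nu_k-1)}{\tau+\nu_k}\,\omega_k\le1-\delta.$$
For $\nu_k\le1$, this follows from the induction hypothesis. For $\nu_k>1$, it follows from $X_k\le C\Lambda\gamma^{\vartheta/2}=o(1)$.

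If $u^{k+1}$ is constant, then $\xi_{k+1}=1$ because $x$ has mean zero, and so $\psi_k\ge\delta$. Otherwise Step 1 gives $|\psi_k|\le Tn^{-\varepsilon/10}<\delta$, so again $\xi_{k+1}\le1$.

The same alternatives hold at all earlier indices. Put $c_0=(1-\theta)\delta$. By (13) and Proposition 10(a), $\Phi_i\ge c_0$ for $i\le\min(k+1,k_0)$. For $i\ge k_0$ we have $t_i\le T\rho^{i-k_0}$. If $k+1>k_0$, iterating (13) therefore gives
$$\Phi_{k+1}\ge\rho^{k+1-k_0}\big(c_0-\rho^{-1}THn^{-\varepsilon/10}\big)\ge\tfrac12c_0\,\rho^{k+1-k_0}. \tag{14}$$
In either case $\Phi_{k+1}>0$. The identities
$$(1-\theta)\xi_{k+1}=\Phi_{k+1}+\frac{\theta\omega_k}{\tau+\nu_k},\qquad\omega_{k+1}=\xi_{k+1}+\frac{\omega_k}{\tau+\nu_k}$$
show that $\omega_{k+1}\ge0$, which completes the induction. Finally, $\xi_K\ge\Phi_K$ and $\rho^{K-k_0}=(\nu_{k_0}/\nu_K)^{\vartheta/2}$. So (14) proves the claim.

*Step 3: The error persists in the limit.*

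Since $\|Ax\|\le1$,
$$\|Au^*-b\|\ge|\langle u^*-x,\Pi x\rangle|\ge\delta\xi_K-|\langle e^K,(\Pi-\delta\,\mathrm{id})x\rangle|-\|u^*-u^K\|.$$
By (4) and Proposition 10(b), the second term is at most
$$\eta\sqrt{2(|W_K|+1)}\,X_K\le n^{-1/2+o(1)}\gamma^{\vartheta/2}.$$
By (12), the third is at most $\gamma^{\vartheta/2}(\log n)^C\nu_K^{-1/2}$. The exponent $\vartheta$ converges to a number less than one, and $\nu_K$ is of order $\exp(\sqrt{\log n})$. By Step 2, both terms are therefore $o(\xi_K)$. We conclude that
$$P_\gamma(u^*)\ge\|Au^*-b\|^2\ge c(\gamma/\nu_K)^\vartheta=n^{\alpha-o(1)}\gamma.\qquad∎$$

## V. Conclusion and outlook

We have determined how far the convergence theorem for the iPotts-ADMM extends to recovery from few noiseless measurements. With fixed $\tau$ and $\kappa$ and a normalized matrix, the number of measurements needed to recover unit signals with two jumps to a fixed accuracy is of order $n/\log n$. For admissible matrices and the $\ell^2$ data term, a polylogarithmic energy guarantee, in the range of Theorem 5, holds at sampling rates at least $\delta_\tau$ and fails at every fixed smaller rate. No decrease of the initial coupling removes this threshold.

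We have not decided whether a specially designed matrix can give the energy guarantee at rates below $\delta_\tau$. It also remains open to extend Theorems 3–5 to noisy data, to penalties outside the range (6), and to images.

## Appendix

We verify that a uniformly random $m\times n$ matrix with orthonormal rows satisfies (4) with probability tending to one. For a fixed unit vector $y$, the variable $\|Ay\|^2$ is distributed as the sum of the first $m$ squared coordinates of a uniform point on the unit sphere. This function is $2$-Lipschitz and has mean $\delta$. Concentration on the sphere [14, Theorem 5.1.4] gives
$$\Pr\big(|\|Ay\|^2-\delta|>\eta\big)\le2e^{-cn\eta^2}=2e^{-c(\log n)^2}$$
with an absolute constant $c>0$. Apply this to the normalizations of the at most $2n^4$ nonzero vectors $\phi_I\pm\phi_{I'}$. By polarization, (4) fails with probability at most $4n^4e^{-c(\log n)^2}$.
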